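# The Lifetime of the Kernel Limit of Neural Classifiers Trained by SGD on Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide network under the neural tangent kernel (NTK) scaling is commonly replaced by a constant-kernel model. We determine how long this replacement is valid for binary classifiers trained by SGD with a width-independent learning rate, on a fixed finite set of inputs whose noisy labels are redrawn at every step. Suppose that the limit kernel is positive definite and that the hidden layers contribute to it. Then a network of width $d$ and of any depth leaves the kernel regime within $O(d)$ steps. For smooth activations and learning rates below an explicit threshold, it stays in that regime for $d/\mathrm{polylog}\,d$ steps, and we compute the drift of its weights.

For one hidden layer, a bounded smooth activation, bounded symmetric initial output weights and a similar learning rate bound, we construct the limit on the time scale of $d$ steps. It exists for as long as its kernel stays non-degenerate. On this time scale the discrete-time mean-field limit tracks the finite network with error $O(\log d/\sqrt d)$ in the weights and, after a logarithmic burn-in, in the logits on the training inputs. The NTK limit does not: for tanh and small learning rates, it overestimates the excess risk by an arbitrarily large factor.

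## 1 Introduction

An infinite-width limit is useful to the extent that it can stand in for a finite network. Golikov (2020a) made this the criterion for comparing limits: take a standard network, widen it under different scalings, and see which limit stays close to it. That work introduced a discrete-time mean-field (MF) limit. From a heuristic decomposition and from experiments, it argued that this limit is a better substitute than the NTK limit unless the learning rate is tiny.

This claim cannot be proved for wide networks at a fixed number of steps. There the NTK limit is asymptotically exact, while the MF limit misses the random initial logits. When the residuals decay fast, the NTK limit even stays accurate forever. One should therefore look at horizons that grow with width, in a setting where the updates never die out. SGD on noisy labels is the basic such setting, and in it we ask:

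1. For how many steps does the NTK limit describe a network of width $d$?
2. Which limit model takes its place afterwards?
3. Is the discrete-time MF limit still accurate at that point?

Section 2 reviews earlier work. Section 3 treats one hidden layer with a bounded smooth activation. We find a limit in which the logits keep fluctuating as in a kernel model, while the neurons move by a constant amount and carry the kernel with them. It is shared by the NTK scaling and all intermediate scalings, and it yields a positive answer to the third question. Section 4 answers the first question at any depth, up to logarithmic factors for smooth activations. Proofs are in the supplementary material (SM).

## 2 Related work

**NTK limit.** The constant-kernel limit is due to Jacot et al. (2018); see also Lee et al. (2019) and Chizat et al. (2019). Golikov (2020a;b) and Yang & Hu (2021) classify scalings at a fixed number of steps. Plenk et al. (2026) prove lazy training for cross-entropy with soft targets. Our results show that laziness fails when the labels are sampled from such targets.

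Without decay of the residuals, the general linearization bound of Boix-Adserà & Littwin (2023), for gradient flow on the square loss, reaches times of order $\sqrt d$. Dyer & Gur-Ari (2020) and Huang & Yau (2020) find that under gradient flow the kernel moves at a rate of order $1/d$. This suggests the horizon that we establish for SGD.

**Mean-field limit.** The continuous-time limit was obtained by Mei et al. (2018), Chizat & Bach (2018) and Sirignano & Spiliopoulos (2020), among others. The convergence theorem of Golikov (2020a) for the discrete-time limit fixes both the number of steps and the output multiplier. The bounds of Mei et al. (2019) are quantitative but grow at least exponentially in time. In our comparison the multiplier is $\sqrt d$ and the number of steps is proportional to $d$.

**Label noise.** For a fixed model, label noise is known to induce a slow drift towards flat minima (Blanc et al., 2020; Damian et al., 2021). Li et al. (2022), building on Katzenberger (1991), derive the slow dynamics as the learning rate vanishes. They also show escape from the kernel regime in an overparameterized linear model. Zhang et al. (2026) prove such an escape for two-layer linear networks. These are the closest works, and the small learning rate form of our limit is the drift that they describe. We treat non-linear networks of diverging width at a fixed learning rate. The logits then fluctuate at order one, so the loss cannot be replaced by its quadratic approximation.

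## 3 Training a one hidden layer net with SGD

Fix inputs $x_1,\dots,x_n\in\mathbb R^{d_0}$. At each step $k$ we independently draw an index $i_k$, equal to $i$ with probability $\rho_i>0$, and a label $y_k\sim\mathrm{Bernoulli}(p_{i_k})$, where $0<p_i<1$. An example is any finite training set whose labels are flipped with a fixed probability at each visit.

We use the cross-entropy loss. With $\varsigma$ the sigmoid and $f\in\mathbb R^n$ a vector of logits, set
$$\xi_k(f)=\eta\,\big(y_k-\varsigma(f^{i_k})\big)e_{i_k},\qquad \Lambda=\mathrm{diag}\big(\rho_ip_i(1-p_i)\big).$$
We write $f_k$ for the logits at step $k$ and $\xi_k$ for $\xi_k(f_k)$. The symbol $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. Constants $c,C>0$ never depend on the width or on the multiplier $\alpha$ below.

Let $\theta=(a,w)$ and $\psi^i(\theta)=a\phi(w\cdot x_i)$. The network and its SGD step are
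$$f_k^i=\frac\alpha d\sum_{r=1}^d\psi^i(\theta_{r,k}),\qquad \theta_{r,k+1}=\theta_{r,k}+\frac1\alpha\sum_i\xi_k^i\nabla\psi^i(\theta_{r,k}),\tag{1}$$
with $\theta_{r,0}$ i.i.d. from $\mu_0$. In the notation of Golikov (2020a), $\sigma=\alpha/d$ and $\hat\eta=\eta d/\alpha^2$. The NTK scaling is $\alpha=\sqrt d$. The intermediate scalings are $\alpha=d^{1+q_\sigma}$ with $q_\sigma\in(-1,-1/2)$.

We also allow $d=\infty$, replacing the average over $r$ by an integral over $\theta_0\sim\mu_0$. This model, with the same $\alpha$, $\eta$ and samples, is the *discrete-time MF limit* of network (1).

The tangent kernel of a distribution $\mu$ of neurons is $K[\mu]^{ij}=\int\nabla\psi^i\cdot\nabla\psi^j\,d\mu$. Let $K_k$ be the kernel of the network at step $k$, and let $\Theta=K[\mu_0]$.

**Assumption 1.** The activation $\phi\in C^3$ and its first three derivatives are bounded. The law $\mu_0$ is invariant under $a\mapsto-a$, and $a$ is bounded. The matrix $\Theta$ is positive definite, and
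$$\eta\Big(\sup\phi^2+\sup\phi'^2\,\max_i|x_i|^2\int a^2\,d\mu_0\Big)<4 .$$

### 3.1 Analyzing the logits

With the kernel frozen at $K$, the logits follow the *kernel chain*
$$f_{k+1}=f_k+K\xi_k(f_k).\tag{2}$$
The NTK limit is the case $K=\Theta$. Call a symmetric matrix $K$ *admissible* if it is positive definite and $\eta K^{ii}<4$ for all $i$.

**Lemma 1.** *For admissible $K$, chain (2) converges in law to a unique stationary distribution $\pi_K$, which has an exponential moment. For $f\sim\pi_K$ and $\xi=\xi_0(f)$, put*
$$M(K)=\mathbb E\big[(K^{-1}f+\xi)\xi^T\big],\qquad S(K)=\mathbb E\,\xi\xi^T .$$
*Then $M$ is locally Lipschitz, $M+M^T=S$, and $S$ is diagonal with $S\succeq\eta^2\Lambda$.*

### 3.2 A limit with an evolving kernel

Define a flow $\Phi_\tau$ of neurons by $\Phi_0=\mathrm{id}$ and
$$\partial_\tau\Phi_\tau=-\sum_{i,j}M^{ij}(\mathsf K_\tau)\,Y^{ij}(\Phi_\tau),\qquad Y^{ij}=\nabla^2\psi^i\,\nabla\psi^j,\qquad \mathsf K_\tau=K[(\Phi_\tau)_\#\mu_0].\tag{3}$$

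**Theorem 1.** *Let Assumption 1 hold.*

1. *Equation (3) has a unique solution on a maximal interval $[0,\tau_*)$ with $\tau_*>0$. If $\tau_*<\infty$, then $\liminf_{\tau\to\tau_*}\lambda_{\min}(\mathsf K_\tau)=0$.*
2. *Let $T<\tau_*$, $\alpha\to\infty$ and $\alpha^2\le d\le\infty$. Then*
$$\max_{k\le T\alpha^2}\Big(\sup_r|\theta_{r,k}-\Phi_{k/\alpha^2}(\theta_{r,0})|+\|K_k-\mathsf K_{k/\alpha^2}\|\Big)=O_P\Big(\frac{\log\alpha}\alpha\Big).$$
*For $0<\tau\le T$, the logits $f_{\lfloor\tau\alpha^2\rfloor}$ converge in law to $\pi_{\mathsf K_\tau}$.*
3. *Suppose in addition that $\phi$ is constant near $+\infty$ and near $-\infty$, with different values. If $w$ has full support and the inputs are non-zero and pairwise non-parallel, then $\tau_*=\infty$.*

The symmetric part of $M$ contributes the gradient field $-\frac14\nabla\sum_iS^{ii}|\nabla\psi^i|^2$ to (3). The antisymmetric part measures the signed area that $K^{-1}f_k$ sweeps per step. Such area terms are familiar from homogenization (Kelly & Melbourne, 2016).

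### 3.3 Which limit approximates a finite-width net

Theorem 1 covers a finite network and its MF limit at once. This gives a comparison between them on the whole time scale.

**Corollary 1.** *Let Assumption 1 hold, and let $\alpha=\sqrt d$ and $T<\tau_*$. Run the network of width $d$ and its discrete-time MF limit on the same samples. Their kernels, and their neurons with equal initial values, differ by $O_P(\log d/\sqrt d)$ uniformly over $k\le Td$. Their logits on $x_1,\dots,x_n$ differ by $O_P(\log d/\sqrt d)$ at any deterministic step $k\in[C\log d,\,Td]$.*

The NTK limit errs by a constant on this time scale. Let $\mathcal R(f)$ be the expected cross-entropy of the logits $f$ minus its minimum, and let $\bar{\mathcal R}(K)=\int\mathcal R\,d\pi_K$. After $\tau d$ steps, the limit law of the logits has mean excess risk $\bar{\mathcal R}(\mathsf K_\tau)$ for the network and for its MF limit. For the NTK limit it has mean excess risk $\bar{\mathcal R}(\Theta)$.

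**Theorem 2.** *Let $\phi=\tanh$, and let the inputs be non-zero and pairwise non-parallel. Let $\mu_0$ have a density and be invariant under $a\mapsto-a$, with $a$ bounded. For every $\delta>0$ there are $t,\eta_0>0$ such that, for each $\eta\le\eta_0$, Assumption 1 holds, $\tau:=t/\eta^2<\tau_*$, and*
$$\bar{\mathcal R}(\mathsf K_\tau)\le\delta\,\bar{\mathcal R}(\Theta),\qquad \bar{\mathcal R}(\Theta)>0 .$$

Thus the finite network lowers its own noise floor by shrinking its kernel, with no change of learning rate. The discrete-time MF limit reproduces this effect and the NTK limit misses it.

## 4 Training a multi-layer net

Consider $L\ge1$ hidden layers under the NTK scaling:
$$z_i^1=Wx_i,\qquad h_i^l=\phi(z_i^l),\qquad z_i^{l}=d^{-1/2}V^lh_i^{l-1}\quad(2\le l\le L),\qquad f^i=d^{-1/2}a\cdot h_i^L .$$
Now $\theta=(W,V^2,\dots,V^L,a)$ denotes all the weights, initialized i.i.d. $\mathcal N(0,1)$. The SGD step and the kernel are
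$$\theta_{k+1}=\theta_k+\sum_i\xi_k^i\nabla f^i(\theta_k),\qquad K_k^{ij}=\nabla f^i(\theta_k)\cdot\nabla f^j(\theta_k).$$

We use one known fact (Jacot et al., 2018; Yang, 2020). If $\phi$ has a polynomially bounded weak derivative, then $K_0$ and $(h_i^L\cdot h_j^L/d)_{ij}$ at initialization converge in probability to deterministic matrices $\Theta$ and $\Theta_a\preceq\Theta$. In particular, $f_0$ is tight. The contribution of the hidden layers is measured by
$$\gamma=\mathrm{tr}\,\Lambda(\Theta-\Theta_a).$$

Let $\bar f_k$ be chain (2) with $K=\Theta$ and $\bar f_0=f_0$, run on the same samples. We measure the departure from the kernel regime by
$$\mathcal E_k=\frac1k\sum_{s<k}\Big(|f_s-\bar f_s|+\max_i\Big|\frac{|h_i^L(\theta_s)|^2}d-\Theta_a^{ii}\Big|\Big).$$
If $\mathcal E_k$ does not vanish, then either the NTK limit predicts the wrong logits or the last-layer features have changed macroscopically.

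### 4.1 The kernel regime ends within $O(d)$ steps

**Theorem 3.** *Let $\phi$ have a polynomially bounded weak derivative, let $\Theta$ be positive definite, and let $\gamma>0$. For every $\eta>0$ there is $c>0$ such that $\mathbb P(\mathcal E_k\ge c)\to1$ as $d\to\infty$, for any $k=k(d)\ge2d/(\eta^2\gamma)$.*

This includes ReLU and leaky ReLU. The proof uses only the update of the output layer. While the kernel regime lasts, each step removes at least $\eta^2\gamma$ from $|a|^2$ on average, and initially $|a|^2\approx d$.

### 4.2 The kernel regime lasts for almost $d$ steps

**Theorem 4.** *Let $\phi\in C^3$ have bounded $\phi',\phi'',\phi'''$, and let $\Theta$ be admissible. There are constants $C_1<C_2$ such that, with probability $1-o(1)$, for all $k\le d/\log^{C_2}d$,*
$$\|K_k-K_0\|+\max_{i,l}\frac{|h_i^l(\theta_k)-h_i^l(\theta_0)|}{\sqrt d}\le\Big(\frac1{\sqrt d}+\frac kd\Big)\log^{C_1}d,\tag{4}$$
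$$\Big|\theta_k-\theta_0+k\sum_{i,j}M^{ij}(K_0)\,\big(\nabla^2f^i\,\nabla f^j\big)(\theta_0)\Big|\le\Big(1+\frac{k^2}{d^{3/2}}\Big)\log^{C_1}d.\tag{5}$$
*Moreover, $\mathcal E_k\to0$ in probability for any $k=k(d)\ge1$ in this range.*

If $\gamma>0$, the drift term in (5) has norm at least $ck/\sqrt d$ (SM E). It therefore dominates the error once $k\ge\sqrt d\log^{C_2}d$. So a network of any depth starts to move along a vector field of the same form as in (3).

## 5 Conclusions

For smooth classifiers trained by SGD on finitely many inputs with noisy labels, an admissible NTK limit with $\gamma>0$ lasts for a number of steps that is linear in width, up to logarithms. For one hidden layer we have identified the limit that follows, and we have shown that the discrete-time MF limit captures it. This proves, in this setting, the comparison of limits proposed by Golikov (2020a).

Some questions remain open. For deep networks we have the lifetime and the initial drift, but not the limit at $k=\tau d$. We do not know whether $\tau_*$ can be finite. We also do not describe the logits outside the training inputs, and for ReLU we have only the upper bound on the lifetime.

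## A Kernel chains with a slowly varying kernel

Fix a compact set $\mathcal K$ of admissible matrices, and write $|u|_K^2=u^TK^{-1}u$. Let $\mathcal F_k$ be generated by the initial data and the samples before step $k$. A *$\beta$-chain* is an adapted process $(f_k,K_k)$ with $K_k\in\mathcal K$ such that
$$|f_{k+1}-f_k-K_k\xi_k|+\|K_{k+1}-K_k\|\le\beta,$$
and $K_{k+1}=K_k$ whenever $|f_k|>\beta^{-1/2}$.

A process with these properties up to a stopping time becomes a $\beta$-chain if we continue it by (2) with its last kernel. We use this continuation without further comment. Put $\zeta_k=K_k^{-1}f_k$.

**Lemma 2.** *There is $b>0$ such that, for small $\beta$ and $\Omega_k=\exp(b|f_k|_{K_k})$, the following hold.*

*(a) $\mathbb E[\Omega_{k+1}\mid\mathcal F_k]\le(1-c)\Omega_k+C$. This part does not need $\eta K^{ii}<4$.*

*(b) If two $\beta$-chains use the same samples and $\|K_k-K_k'\|\le\delta$ for all $k$, then*
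$$\mathbb E\big[(1+|f_k|)\,|f_k-f_k'|\ \big|\ \mathcal F_0\big]\le C(\Omega_0+\Omega_0')(e^{-ck}+\delta+\beta).$$

*(c) For $\beta>0$,*
$$\mathbb E\Big[\max_{s\le k}\Big|\sum_{j<s}\big(\zeta_{j+1}\xi_j^T-M(K_j)\big)\Big|\ \Big|\ \mathcal F_0\Big]\le C\,\Omega_0\,(\sqrt k+k\beta)\log\frac1\beta .$$

Part (a) is a drift argument in the manner of Hajek (1982). Part (b) uses a weighted distance in the manner of Hairer & Mattingly (2011).

*Proof of (a).* Let $\nu_k=|f_k|_{K_k}$ and $\tilde\nu=|f_k+K_k\xi_k|_{K_k}$. Then $|\tilde\nu-\nu_k|\le C$, $|\nu_{k+1}-\tilde\nu|\le C\sqrt\beta$, and
$$\tilde\nu^2-\nu_k^2=2\xi_k\cdot f_k+\xi_k^TK_k\xi_k .\tag{6}$$
Since $0<p_i<1$,
$$\mathbb E[\xi_k\cdot f_k\mid\mathcal F_k]=\eta\sum_i\rho_i\big(p_i-\varsigma(f_k^i)\big)f_k^i\le C-c|f_k| .$$
Also $\tilde\nu-\nu_k\le(\tilde\nu^2-\nu_k^2)/(2\nu_k)$. Hence the bounded increment $\nu_{k+1}-\nu_k$ has conditional mean at most $-c$ when $\nu_k\ge C$. A second-order expansion of the exponential gives (a) for small $b$.

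*Proof of (b).* Let $u_k=f_k-f_k'$ and $i=i_k$. Then
$$u_{k+1}=(I-\eta\lambda_kK_ke_ie_i^T)u_k+O(\delta+\beta),$$
where $\lambda_k\in(0,1/4]$ is a difference quotient of $\varsigma$. For admissible $K$ and such a slope $\lambda$,
$$|(I-\eta\lambda Ke_ie_i^T)u|_K^2\le|u|_K^2-\eta\lambda(u^i)^2 .$$
Over $n$ steps we get
$$|u_{k+n}|_{K_{k+n}}\le(q_k+C\beta)|u_k|_{K_k}+C(\delta+\beta).$$
Here $q_k\le1$ is the operator norm, for $|\cdot|_{K_k}$, of the product of the $n$ factors with the kernel frozen at $K_k$.

With a fixed positive probability, these $n$ steps visit every input. In that case $q_k<1$, because a vector whose norm is preserved is fixed by each factor and so has all coordinates zero. By compactness, $q_k$ is then bounded away from one if $f_k$ and $f'_k$ lie in a fixed ball.

Let $U_k=\sqrt{\Omega_k}+\sqrt{\Omega_k'}$. By (a) and Jensen's inequality, $\mathbb E[U_{k+n}\mid\mathcal F_k]\le(1-c_0)U_k+C_0$. On $\{U_k\le2C_0/c_0\}$ we have $\mathbb E[q_k\mid\mathcal F_k]\le1-c_1$. Take $B=2C_0/c_1$. Considering this event and its complement separately gives
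$$\mathbb E[q_k(B+U_{k+n})\mid\mathcal F_k]\le B\,\mathbb E[q_k\mid\mathcal F_k]+(1-c_0)U_k+C_0\le(1-c)(B+U_k).$$
Hence $Z_k=|u_k|_{K_k}(B+U_k)$ satisfies
$$\mathbb E[Z_{k+n}\mid\mathcal F_k]\le(1-c+C\beta)Z_k+C(\delta+\beta)U_k .$$
Iterate this, using $Z_0\le C(\Omega_0+\Omega_0')$. The fewer than $n$ remaining steps affect only the constant. ∎

*Proof of Lemma 1.* Chain (2) is Feller. So (a) gives a stationary law, and it bounds $\mathbb E\,\Omega$ under every stationary law. Part (b) with $\delta=\beta=0$ gives uniqueness and convergence.

Let $\bar M(f,K)$ be the average of $(K^{-1}f+\xi)\xi^T$ over one sample. Then
$$|\bar M(f,K)-\bar M(f',K')|\le C(1+|f|)\big(|f-f'|+\|K-K'\|\big).\tag{7}$$
Apply (b) to two stationary chains and let $k\to\infty$. This shows that $M$ is Lipschitz on $\mathcal K$ and that $\pi_K$ is continuous in $K$.

With $\zeta=K^{-1}f$ and $\zeta'=\zeta+\xi$, we have
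$$\zeta'\zeta'^T-\zeta\zeta^T=\zeta'\xi^T+\xi\zeta'^T-\xi\xi^T .$$
The left side has mean zero in stationarity, so $M+M^T=S$. Finally, $\xi$ has one non-zero coordinate, and a label at $x_i$ has variance $p_i(1-p_i)$. ∎

*Proof of (c).* Let $\Delta_j=\zeta_{j+1}\xi_j^T-M(K_j)$, and note that $\zeta_{j+1}=\zeta_j+\xi_j+O(\beta(1+|f_j|))$. Take $m=\lceil C\log(1/\beta)\rceil$.

For $j\ge m$, apply (b) from time $j-m$ against a stationary chain with kernel $K_{j-m}$, so that $\delta=m\beta$. Together with (7), this gives
$$|\mathbb E[\Delta_j\mid\mathcal F_{j-m}]|\le Cm\beta\,\Omega_{j-m}.$$
Along each residue class modulo $m+1$, the variables $\Delta_j-\mathbb E[\Delta_j\mid\mathcal F_{j-m}]$ are martingale differences. By (a), their second moments are at most $C\Omega_0$. Apply Doob's inequality to each class, and bound the first $\min(m,k)$ terms directly. ∎

## B Proofs of Theorem 1 and Corollary 1

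**The limit equation.** Write $\phi_i=\phi(w\cdot x_i)$, and likewise for derivatives. Then
$$Y^{ij}=\Big(a\phi_i'\phi_j'\,x_i\cdot x_j,\ \ \big(\phi_i'\phi_j+a^2\phi_i''\phi_j'\,x_i\cdot x_j\big)x_i\Big).\tag{8}$$
Regard (3) as an equation for $\Phi_\tau-\mathrm{id}$ in the space of bounded continuous functions on $\mathrm{supp}\,\mu_0$. By Lemma 1, its right side is locally Lipschitz wherever the kernel is admissible. This gives a unique maximal solution.

The first component of (8) is symmetric in $i,j$. Hence
$$\partial_\tau a=-\tfrac12a\sum_iS^{ii}\phi_i'^2|x_i|^2 ,$$
so $|a|$ does not increase. By Assumption 1, $\eta\mathsf K_\tau^{ii}$ stays below a constant smaller than $4$. The solution can therefore be continued unless its kernel degenerates, which proves part 1.

In the setting of part 3, neurons for which all $|w\cdot x_i|$ are large never move. They have positive mass in every cell cut out by the hyperplanes $x_i^\perp$. For two cells adjacent across $x_i^\perp$, the vectors $(\phi_1,\dots,\phi_n)$ of these neurons differ exactly in coordinate $i$. These vectors thus span $\mathbb R^n$, and $\lambda_{\min}(\mathsf K_\tau)$ is bounded below uniformly in $\tau$.

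**Reduction to a $\beta$-chain.** Let $\epsilon=1/\alpha$ and
$$D_k=\sup_r|\theta_{r,k}-\Phi_{k\epsilon^2}(\theta_{r,0})| .$$
Let $J_k$ be the tensor of the averages of $\nabla\psi^l\cdot Y^{ij}$ over the neurons at step $k$. These functions are odd in $a$, and by (8) the flow commutes with $a\mapsto-a$. So they integrate to zero against $(\Phi_\tau)_\#\mu_0$.

Consider the integrands of $K$ and $J$ composed with $\Phi_\tau$. Let $\omega$ be the largest deviation, over $\tau\le T$, of their averages over $(\theta_{r,0})_r$ from their means. These functions and their $\tau$-derivatives are bounded. Bounding a supremum by the initial value plus the integral of the derivative gives $\mathbb E\,\omega\le Cd^{-1/2}\le C\epsilon$. Also $\mathbb E|f_0|^2\le C\alpha^2/d\le C$.

We may therefore condition on an initialization with $\omega\le R\epsilon$ and $|f_0|\le R$, for a large fixed $R$. While $D_k\le1$,
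$$\|K_k-\mathsf K_{k\epsilon^2}\|+|J_k|\le C(D_k+\omega).\tag{9}$$

Let $\mathcal K$ be an admissible compact neighborhood of $\{\mathsf K_\tau:\tau\le T\}$. Stop when $D_k$ exceeds a small constant, when $|f_k|>\log^2\alpha$, or when $k=\lfloor T\alpha^2\rfloor$. One step changes $D_k$ by $O(\epsilon)$, so $K_k\in\mathcal K$ up to and including the stopping time. Taylor's formula gives
$$|f_{k+1}-f_k-K_k\xi_k|+\|K_{k+1}-K_k\|\le C\epsilon(|J_k|+\epsilon).$$
So $(f_k,K_k)$ is a $C\epsilon$-chain, and by (9)
$$\xi_k=\zeta_{k+1}-\zeta_k+O\big(\epsilon(D_k+\epsilon)(1+|f_k|)\big).\tag{10}$$

**Averaging.** Substitute (10) into (1) and sum by parts, using
$$\nabla\psi^i(\theta_{r,s+1})-\nabla\psi^i(\theta_{r,s})=\epsilon\sum_j\xi_s^jY^{ij}(\theta_{r,s})+O(\epsilon^2).$$
The result is
$$\theta_{r,k}-\theta_{r,0}=-\epsilon^2\sum_{s<k}\sum_{i,j}\zeta_{s+1}^i\xi_s^j\,Y^{ij}(\theta_{r,s})+O\Big(\epsilon(1+|f_k|)+\epsilon^2\sum_{s<k}(D_s+\epsilon)(1+|f_s|)\Big).$$
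We now make three replacements in the main term.

First, replace $\theta_{r,s}$ by $\Phi_{s\epsilon^2}(\theta_{r,0})$. This keeps the form of the error.

Second, replace $\zeta_{s+1}\xi_s^T$ by $M(K_s)$. The function $\tau\mapsto Y^{ij}(\Phi_\tau(\theta_{r,0}))$ is bounded and Lipschitz, uniformly in $r$. By summation by parts, the cost is at most $CA$, where
$$A=\epsilon^2\max_{k\le T\alpha^2}\Big|\sum_{s<k}\big(\zeta_{s+1}\xi_s^T-M(K_s)\big)\Big| .$$
Lemma 2(c) gives $A=O_P(\epsilon\log\alpha)$.

Third, replace $M(K_s)$ by $M(\mathsf K_{s\epsilon^2})$, using (9). What remains is a Riemann sum for (3), with error $O(\epsilon^2)$.

The discrete Grönwall inequality now gives, up to the stopping time,
$$D_k\le C\Big(A+\epsilon+\epsilon\max_{s\le T\alpha^2}|f_s|\Big)\exp\Big(C\epsilon^2\sum_{s\le T\alpha^2}(1+|f_s|)\Big).$$
By Lemma 2(a), the exponent is $O_P(1)$ and $\max_s|f_s|=O_P(\log\alpha)$. Thus $\max_kD_k=O_P(\epsilon\log\alpha)$, and stopping early has probability $o(1)$. With (9), this proves the bound in part 2.

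For $k=\lfloor\tau\alpha^2\rfloor$ and $m=\lceil\log\alpha\rceil$, apply Lemma 2(b) from time $k-m$ against a stationary chain with kernel $K_{k-m}$. Since $K_{k-m}\to\mathsf K_\tau$ in probability and $\pi_K$ is continuous in $K$, the logits converge in law to $\pi_{\mathsf K_\tau}$. ∎

**Proof of Corollary 1.** Apply part 2 at width $d$ and at width $\infty$. This compares the neurons and the kernels. For the logits, also stop both chains when their kernels differ by more than $R'\epsilon\log\alpha$. For large $R'$ this happens with arbitrarily small probability. Lemma 2(b) bounds the mean distance between the stopped chains by $C(e^{-ck}+R'\epsilon\log\alpha)$, where $c$ does not depend on $R$ or $R'$. ∎

## C Proof of Theorem 2

**The stationary law for small $\eta$.** The estimates in this paragraph are uniform over compact sets of positive definite $K$, with constants independent of $\eta$. Let $f\sim\pi_K$, let $u^i=f^i-\varsigma^{-1}(p_i)$, and let $U=\mathbb E\,uu^T$. We have
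$$u\cdot\mathbb E[\xi\mid f]\le-c\eta\min(|u|,|u|^2),\qquad \mathbb E[\xi\mid f]=-\eta\Lambda u+O(\eta|u|^2).$$
The increment of $|u|_K^2$ is $2u\cdot\xi+\xi^TK\xi$. Stationarity of $|u|_K^2$ and of $|u|_K^4$ gives
$$\mathbb E\min(|u|,|u|^2)\le C\eta,\qquad \mathbb E\min(|u|^3,|u|^4)\le C\eta\,\mathbb E|u|^2+C\eta^3 .$$
The two minima add up to at least $|u|^2$, so $\mathbb E|u|^2\le C\eta$ for small $\eta$. By the Cauchy–Schwarz inequality on $\{|u|\le1\}$, it follows that $\mathbb E|u|^3\le C\eta^{3/2}$.

Stationarity also gives $\mathbb E\,\xi=0$. Therefore
$$S=\eta^2\Lambda+O(\eta^3),\qquad M=S-\eta K^{-1}U\Lambda+O(\eta^{5/2}).$$
The identity $M+M^T=S$ becomes
$$U\Lambda K+K\Lambda U=\eta K\Lambda K+O(\eta^{3/2}).$$
The matrix $K\Lambda$ has positive eigenvalues, so the left side is an invertible linear function of $U$. Hence $U=\frac\eta2K+O(\eta^{3/2})$. The function $\mathcal R$ has Hessian $\Lambda$ at its minimum and bounded third derivatives. We conclude that
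$$M(K)=\frac{\eta^2}2\Lambda+O(\eta^{5/2}),\qquad \bar{\mathcal R}(K)=\frac\eta4\mathrm{tr}\,\Lambda K+O(\eta^{3/2}).\tag{11}$$

**The limiting gradient flow.** Let $P=\sum_i\Lambda^{ii}|\nabla\psi^i|^2$ and $z_i=w\cdot x_i$. Since $\phi''=-2\phi\phi'$, the flow $\partial_t\theta=-\frac14\nabla P$ reads
$$\partial_ta=-\frac a2\sum_i\Lambda^{ii}|x_i|^2\phi_i'^2,\qquad \partial_tw=-\frac12\sum_i\Lambda^{ii}\phi_i\phi_i'\big(1-2a^2|x_i|^2\phi_i'\big)x_i .$$
It exists for all $t\ge0$. Let $K^\circ_t$ be the kernel of the image of $\mu_0$ at time $t$.

This image has a density. The analytic functions $\tanh(w\cdot x_i)$ are linearly independent, as one sees by scaling $w$ to infinity and using the adjacent cells of SM B. So $K^\circ_t$ is positive definite for every $t$. In particular, Assumption 1 holds for small $\eta$.

Along each trajectory, $a^2\phi_i'^2$ is integrable in time and has a bounded derivative, so it tends to zero. Eventually, therefore,
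$$\partial_t|w|^2\le-\tfrac12\sum_i\Lambda^{ii}z_i\phi_i\phi_i'\le0 .$$
So $w$ is bounded and each $z_i\phi_i\phi_i'$ is integrable in time. The same reasoning then gives $z_i\to0$. Thus $P\to0$ along every trajectory, and $\mathrm{tr}\,\Lambda K^\circ_t\to0$ by dominated convergence.

Fix $t$ with $\mathrm{tr}\,\Lambda K_t^\circ\le\frac\delta2\mathrm{tr}\,\Lambda\Theta$, and rescale time in (3) by $\eta^2$. By (11), its field differs from $-\frac14\nabla P$ by $O(\sqrt\eta)$, as long as the kernel stays in a small neighborhood of $\{K_s^\circ:s\le t\}$. Grönwall's inequality shows that it does stay there for small $\eta$. Hence $t/\eta^2<\tau_*$ and $\mathsf K_{t/\eta^2}=K_t^\circ+O(\sqrt\eta)$. The second formula in (11) finishes the proof. ∎

## D Proof of Theorem 3

Write $i=i_s$ and $\bar\xi_s=\xi_s(\bar f_s)$. The update of the output layer and identity (6) give
$$|a_{s+1}|^2-|a_s|^2=2\xi_s\cdot f_s+|\xi_s|^2\,\frac{|h_i^L(\theta_s)|^2}d,$$
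$$|\bar f_{s+1}|_\Theta^2-|\bar f_s|_\Theta^2=2\bar\xi_s\cdot\bar f_s+|\bar\xi_s|^2\,\Theta^{ii}.$$
The functions $z\mapsto z(y-\varsigma(z))$ and $z\mapsto(y-\varsigma(z))^2$ are Lipschitz, and $|\xi_s|\le\eta$. Subtract the two identities and sum over $s<k$:
$$-|a_0|^2\le|a_k|^2-|a_0|^2\le|\bar f_k|_\Theta^2-\sum_{s<k}|\bar\xi_s|^2(\Theta-\Theta_a)^{i_si_s}+Ck\,\mathcal E_k .$$
The terms of the sum are bounded, and each has conditional mean at least $\eta^2\gamma$. By Azuma's inequality, the sum is at least $k(\eta^2\gamma-o_P(1))$. Lemma 2(a) gives $\bar f_k=O_P(1)$, and $|a_0|^2/d\to1$ in probability. For $k\ge2d/(\eta^2\gamma)$ we obtain
$$C\mathcal E_k\ge\eta^2\gamma/2-o_P(1).\qquad∎$$

## E Proof of Theorem 4

The Hessian of the network is controlled by the largest coordinates of the backpropagated vectors, as in Liu et al. (2020). The weights travel a distance of nearly $\sqrt d$, so these coordinates cannot be bounded uniformly over a ball containing the trajectory. We bound them along the trajectory by Gaussian concentration. This requires showing that the trajectory is Lipschitz in the initialization.

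We write $\tilde O(x)$ for a quantity bounded by $x\log^Cd$, with $C$ independent of $C_2$. We choose $C_2$ larger than all such exponents, and set $k_*=\lfloor d/\log^{C_2}d\rfloor$.

### E.1 Bounds on derivatives

Define the backpropagated vectors
$$b_i^L=a,\qquad g_i^l=\phi'(z_i^l)\odot b_i^l,\qquad b_i^{l-1}=d^{-1/2}V^{l,T}g_i^l .$$
The blocks of $\nabla f^i$ are $d^{-1/2}g_i^1x_i^T$, $d^{-1}g_i^lh_i^{l-1,T}$ and $d^{-1/2}h_i^L$.

For a pair $(i,j)$, a dot denotes $\sqrt d$ times the derivative of a vector of input $i$ in the direction $\nabla f^j$. Then
$$\dot z^1=(x_i\cdot x_j)g_j^1,\qquad \dot z^l=\frac{h_i^{l-1}\cdot h_j^{l-1}}d\,g_j^l+d^{-1/2}V^l\dot h^{l-1},\qquad \dot h^l=\phi'(z_i^l)\odot\dot z^l,$$
$$\dot b^L=h_j^L,\qquad \dot b^{l-1}=\frac{g_i^l\cdot g_j^l}d\,h_j^{l-1}+d^{-1/2}V^{l,T}\dot g^l,\qquad \dot g^l=\phi''(z_i^l)\odot\dot z^l\odot b_i^l+\phi'(z_i^l)\odot\dot b^l .$$
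The blocks of $Y^{ij}=\nabla^2f^i\,\nabla f^j$ are
$$d^{-1}\dot g^1x_i^T,\qquad d^{-3/2}\big(\dot g^lh_i^{l-1,T}+g_i^l\dot h^{l-1,T}\big),\qquad d^{-1}\dot h^L .$$

Arrange all the vectors $h,b,g$, all the dotted vectors, and the intermediate results in their formulas into a finite list $F_1,F_2,\dots$. The list starts with $a$ and the vectors $\phi(z_i^l),\phi'(z_i^l),\phi''(z_i^l)$. Each later entry arises from earlier ones by one of the following operations:

- a linear combination with constant coefficients;
- a coordinatewise product;
- multiplication by $d^{-1/2}V^l$ or its transpose;
- multiplication by a scalar $d^{-1}F\cdot F'$.

Let $N(\theta)=\max(\|W\|,\max_l\|V^l\|,|a|)/(20\sqrt d)$. On the convex set $\{N\le2\}$, the vectors $z_i^l$, the logits and the initial entries of the list are $C$-Lipschitz in $\theta$. These entries also have norm at most $C\sqrt d$.

By induction along the list, we can choose thresholds $B_m$, each a power of $\log d$, with the following property. If $N\le2$ and $\|F_{m'}\|_\infty\le2B_{m'}$ for all $m'<m$, at both $\theta$ and $\theta'$, then
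$$|F_m(\theta)|\le\frac{B_m\sqrt d}{\log^2d},\qquad |F_m(\theta)-F_m(\theta')|\le\frac{B_m}{\log^2d}\,|\theta-\theta'| .\tag{12}$$
Indeed, for each of the four operations both bounds hold with a polynomial in the earlier thresholds in place of $B_m/\log^2d$.

Put
$$\Gamma(\theta)=\max\Big(N(\theta),\ \max_m\frac{\|F_m(\theta)\|_\infty}{B_m}\Big),$$
and let $J$ be the tensor with entries $\nabla f^{i'}\cdot Y^{ij}$. On $\{\Gamma\le2\}$ we have $|\nabla f^i|\le C$ and $|Y^{ij}|+|J|=\tilde O(d^{-1/2})$. Between any two points of this set, (12) gives the Lipschitz bounds
$$\mathrm{Lip}\,\Gamma\le\log^{-2}d,\qquad \mathrm{Lip}\,\nabla f^i+\mathrm{Lip}\,K=\tilde O(d^{-1/2}),\qquad \mathrm{Lip}\,Y^{ij}+\mathrm{Lip}\,J=\tilde O(d^{-1}).\tag{13}$$
An SGD step from a point with $\Gamma\le1$ has bounded length. By continuity and (13), $\Gamma$ changes by $o(1)$ along it.

We claim that along such a step
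$$\|\nabla^2f^i\|=\tilde O(d^{-1/2}),\qquad \nabla^2f^i\ \text{changes by}\ \tilde O(d^{-1})\ \text{in operator norm}.\tag{14}$$
The first bound follows from (13). For the second, drop the index $i$ and use
$$\sqrt d\,D^2f[v,v]=\sum_l\big(b^l\odot\phi''(z^l)\big)\cdot(Dz^l[v])^{\odot2}+\frac2{\sqrt d}\sum_{l\ge2}g^l\cdot v_{V^l}Dh^{l-1}[v]+2v_a\cdot Dh^L[v].$$
Define
$$\|u\|_*=\frac{|u|}{\sqrt d}+\max_l\big(\|Dz^l[u]\|_\infty+\|Db^l[u]\|_\infty\big).$$
Differentiating the forward recursion twice gives $|D^2z^l[v,u]|+|D^2h^l[v,u]|\le C\|u\|_*|v|$. Differentiating the Hessian formula term by term then gives
$$D^3f[v,v,u]=\tilde O\big(d^{-1/2}\|u\|_*|v|^2\big).$$
For every $u$ we have $\|u\|_*=\tilde O(|u|)$. The bounds on the dotted vectors give $\|\nabla f^j\|_*=\tilde O(d^{-1/2})$. At each point of the step, the step vector $u$ is within $\tilde O(d^{-1/2})$ of a bounded multiple of the local gradient $\nabla f^j$. So $\|u\|_*=\tilde O(d^{-1/2})$, and (14) follows.

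### E.2 Stability with respect to the initialization

Fix the sample sequence. Choose $\kappa>0$ so that the closed $2\kappa$-ball $\mathcal K$ around $\Theta$ is admissible. Define a continuous function of $\theta_0$:
$$G_k=\max\Big(\max_{s\le k}\Gamma(\theta_s),\ \max_{s\le k}\frac{|f_s|}{\log^2d},\ \frac{\|K_0-\Theta\|}\kappa\Big).$$

**Lemma 3.** *Let $d$ be large, $k\le k_*$ and $G_k\le1$. Then for all $s\le k$,*
$$K_s\in\mathcal K,\qquad |\theta_s-\theta_0|=\tilde O(1+s/\sqrt d),\qquad \|\partial\theta_s/\partial\theta_0\|\le2 .$$

*Proof.* By (14) and Taylor's formula,
$$\nabla f^i(\theta_{s+1})-\nabla f^i(\theta_s)=\sum_j\xi_s^jY^{ij}(\theta_s)+\tilde O(d^{-1}),$$
$$|f_{s+1}-f_s-K_s\xi_s|+\|K_{s+1}-K_s\|=\tilde O\big(|J(\theta_s)|+d^{-1}\big).\tag{15}$$
While the kernels stay in $\mathcal K$, we have $\zeta_s=\tilde O(1)$ and $\xi_s=\zeta_{s+1}-\zeta_s+\tilde O(|J(\theta_s)|+d^{-1})$. Summation by parts gives
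$$\theta_s-\theta_0=-\sum_{t<s}\sum_{i,j}\zeta_{t+1}^i\xi_t^j\,Y^{ij}(\theta_t)+\tilde O\Big(1+\sum_{t<s}|J(\theta_t)|\Big).\tag{16}$$
This proves the displacement bound. By (13), it implies $\|K_s-K_0\|=\tilde O(d^{-1/2}+s/d)\le\kappa/2$. One more step cannot take the kernel out of $\mathcal K$. So the first two claims follow by induction on $s$.

For the third, let $v_s=(\partial\theta_s/\partial\theta_0)v_0$ and $H_s[\zeta]=\sum_i\zeta^i\nabla^2f^i(\theta_s)$. With $i=i_s$,
$$v_{s+1}=v_s-u_s+H_s[\xi_s]v_s,\qquad u_s=\eta\,\varsigma'(f_s^i)\,(\nabla f^i\cdot v_s)\nabla f^i .$$
Admissibility gives $|u_s|^2\le u_s\cdot v_s$, and hence $|v_s-u_s|^2\le|v_s|^2-|u_s|^2$.

The Hessian term has size $\tilde O(d^{-1/2})$, which is too large to be summed over $k_*$ steps. We cancel it by using the modified energy
$$Q_s=|v_s|^2-2\,v_s\cdot H_s[\zeta_s]v_s=(1+o(1))\,|v_s|^2 .$$
By (14) and (15),
$$H_{s+1}[\zeta_{s+1}]-H_s[\zeta_s]=H_s[\xi_s]+\tilde O(d^{-1}).$$
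The terms $2v_s\cdot H_s[\xi_s]v_s$ therefore cancel in the increment of $Q_s$, leaving
$$Q_{s+1}-Q_s\le-|u_s|^2+\tilde O(d^{-1/2})\,|u_s||v_s|+\tilde O(d^{-1})\,|v_s|^2\le\tilde O(d^{-1})\,Q_s .$$
Since $s\le k_*$, we get $|v_s|\le2|v_0|$. ∎

### E.3 The bounds hold along the trajectory

By Lemma 3, (12) and (13), the functions $G_k$ and $F_m(\theta_k)/B_m$ are locally $C\log^{-2}d$-Lipschitz in $\theta_0$ on the open set $\{G_k<1\}$. Let $\mathrm{clip}$ be the projection onto $[-1,1]$. For a coordinate $r$, put
$$X_{k,m,r}=\min\big(1,(2-2G_k)_+\big)\ \mathrm{clip}\big(F_m(\theta_k)_r/B_m\big).$$
This function is continuous and vanishes off that open set. So it is globally $C\log^{-2}d$-Lipschitz.

Training commutes with permutations of the neurons in a layer, so the law of $X_{k,m,r}$ does not depend on $r$. By (12), $\mathbb E X_{k,m,r}^2\le\log^{-4}d$. Gaussian concentration now gives
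$$\mathbb P\big(|X_{k,m,r}|>1/4\big)\le e^{-c\log^4d}$$
for every sample sequence. By a union bound, with probability $1-o(1)$ all these variables with $k\le k_*$ lie in $[-1/4,1/4]$.

At initialization, $N(\theta_0)\le1/5$ with probability $1-o(1)$. Apply the same concentration argument successively for $m=1,2,\dots$, with $G_k$ replaced by $\max(N,\max_{m'<m}\|F_{m'}\|_\infty/B_{m'})$ evaluated at $\theta_0$. This uses only (12), and it gives $\Gamma(\theta_0)\le1/4$. Since $f_0$ is tight and $K_0\to\Theta$, we have $G_0\le1/4$ with probability $1-o(1)$.

Let $k$ be the first step with $G_k>1/4$, and suppose $1\le k\le k_*$. One step changes $\Gamma$ and $|f|/\log^2d$ by $o(1)$, so $G_k\le1/2$. We check that, outside an event of probability $o(1)$, none of the terms of $G_k$ exceeds $1/4$.

- The cutoff in $X_{k,m,r}$ equals one, so $\|F_m(\theta_k)\|_\infty\le B_m/4$ for all $m$.
- By Lemma 3, $N(\theta_k)\le1/5+o(1)$.
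- By (15), the process stopped at $k$ is a $\beta$-chain with $\beta=\tilde O(d^{-1/2})$. Lemma 2(a) and a union bound give $|f_k|\le\frac14\log^2d$.

Hence $G_{k_*}\le1/4$ with probability $1-o(1)$.

### E.4 Conclusion of the proof

Bound (4) follows from Lemma 3, (13) and the Lipschitz bound on $h_i^l$. Apply Lemma 2(b) to the stopped chain and to $\bar f$, with $\delta=\|K_0-\Theta\|+o(1)$. Together with (4), this gives $\mathcal E_k\to0$ in probability.

For (5), note that $J$ changes sign under $a\mapsto-a$. So for any entry of $J$, the set where $\Gamma\le1$ and this entry is non-positive has Gaussian measure at least $1/3$. By Gaussian concentration, $\theta_0$ lies within distance $\log d$ of this set with probability $1-o(1)$. The same holds for the opposite sign. Thus (13) gives $|J(\theta_0)|=\tilde O(1/d)$.

By (13) and Lemma 3, for all $t\le k$,
$$|J(\theta_t)|+|Y^{ij}(\theta_t)-Y^{ij}(\theta_0)|+d^{-1/2}\|M(K_t)-M(K_0)\|=\tilde O\big(d^{-1}+kd^{-3/2}\big).$$
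By Lemma 2(c) and Markov's inequality, with probability $1-o(1)$,
$$\max_{k\le k_*}\Big|\sum_{t<k}\big(\zeta_{t+1}\xi_t^T-M(K_t)\big)\Big|=\tilde O(\sqrt d).$$
In (16), replace $Y^{ij}(\theta_t)$ by $Y^{ij}(\theta_0)$, then $\zeta_{t+1}\xi_t^T$ by $M(K_t)$, and then $M(K_t)$ by $M(K_0)$. The total error is $\tilde O(1+k^2d^{-3/2})$, which proves (5).

Finally, we bound the drift from below. Differentiating $a\cdot\nabla_af^i=f^i$ in the direction $\nabla f^j$ shows that the output-layer block of $Y^{ij}$ satisfies
$$a\cdot Y_a^{ij}=K^{ij}-h_i^L\cdot h_j^L/d .$$
This matrix is symmetric, so Lemma 1 gives
$$a_0\cdot\sum_{i,j}M^{ij}(K_0)\,Y_a^{ij}(\theta_0)\ge\eta^2\gamma/2-o_P(1).$$
Since $|a_0|/\sqrt d\to1$, the drift per step has norm at least $c/\sqrt d$ when $\gamma>0$. ∎
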